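# On the odd-cycle criterion for path analysis models with one hidden variable

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short proof of the criterion of Stanghellini & Wermuth (2005, Theorem 1) for identifying a path analysis model with uncorrelated residuals after marginalising over one variable. As in that theorem, the hidden variable has unit variance and parametric cancellation is excluded. The criterion is phrased in terms of odd cycles, but its proof does not need the odd-cycle theorem for single-factor models. After irrelevant variables have been removed, the first or the last observed variable belongs to a triple to which Spearman's formula applies, and all other loadings follow by division. The argument also shows that there are exactly two solutions, which differ in the sign of the hidden variable.

*Some key words*: Directed acyclic graph; Identification; Latent variable; Simplicial node; Single-factor model.

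## 1. INTRODUCTION

A single-factor model with correlated residuals and nonzero loadings is identified, up to finitely many solutions, when the structural zeros of the residual concentration matrix form a graph with an odd cycle in every component. Sufficiency is due to Stanghellini (1997) and necessity to Vicard (2000). Stanghellini & Wermuth (2005, Theorem 1) deduced from this result two graphical conditions for a path analysis model with one hidden variable to be identified. Cai & Kuroki (2008) use the same single-factor result to identify total effects. For a hidden variable that is a parent of all observed ones, Leung et al. (2016) combine it with a Jacobian calculation to obtain generic finite identifiability under a weaker condition.

The theorem of Stanghellini & Wermuth has a weak and a strong form. Their definition of identification allows finitely many solutions, but their § 4 states that the loadings are determined up to one sign, and Leung et al. (2016) quote the theorem in this strong form. The odd-cycle argument by itself leaves one sign free in each component.

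In this paper we prove the strong form, and hence the weak one, without the odd-cycle theorem. That theorem has to cope with an arbitrary pattern of zeros, whereas in path analysis the variables are ordered. The ordering supplies a node whose neighbours are pairwise adjacent. Given such a node, one square root and one division for each remaining variable solve the equations. No cycle is traversed, no graph is split into components, and no signs have to be reconciled. Sections 2 and 3 fix the notation, § 4 contains the whole proof, and §§ 5 and 6 compare it with the earlier argument.

## 2. KNOWN RESULTS

### 2·1. *Covariance and concentration matrices*

Let $Y$ be a zero-mean random vector indexed by $V=O\cup\{L\}$, where $Y_O$ is observed and the single variable $Y_L$ is hidden. Its covariance matrix $\Sigma$ is positive definite, with $\sigma_{LL}=1$. Subscripts denote blocks of $\Sigma$ and superscripts denote blocks of $\Sigma^{-1}$. Put

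$$\lambda=\Sigma_{OL},\qquad \delta=\Sigma^{OL}/\sqrt{\sigma^{LL}},$$

and let $\Sigma_{OO.L}$ be the residual covariance matrix of $Y_O$ after linear regression on $Y_L$. The usual formulae for partitioned matrices give

$$\Sigma_{OO}=\Sigma_{OO.L}+\lambda\lambda^{\mathrm T},\qquad (\Sigma_{OO})^{-1}=\Sigma^{OO}-\delta\delta^{\mathrm T}.\tag{1}$$

Only second moments are used, so $Y$ need not be Gaussian.

### 2·2. *A single factor with three indicators*

If $q_{vj}=x_vx_j$, $q_{vl}=x_vx_l$ and $q_{jl}=x_jx_l\neq0$, then

$$x_v^2=q_{vj}q_{vl}/q_{jl}.\tag{2}$$

This identity goes back to Spearman (1927); see also Anderson & Rubin (1956). We need nothing else from factor analysis.

## 3. PATH ANALYSIS MODELS AND THEIR GRAPHS

Let $V=\{1,\ldots,k\}$, and call $j$ earlier than $i$ if $j>i$. A parent graph on $V$ has arrows pointing from earlier nodes, the parents, to later nodes, their children. The associated path analysis model is

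$$AY=\varepsilon,\qquad \operatorname{cov}(\varepsilon)=\Delta.\tag{3}$$

Here $\Delta$ is diagonal and positive definite, and $A$ is unit upper triangular, with $A_{ij}=0$ for $i\ne j$ unless $j\to i$. If $a_i^{\mathrm T}$ is row $i$ of $A$, then

$$\Sigma^{-1}=\sum_{i\in V}a_ia_i^{\mathrm T}/\Delta_{ii}.\tag{4}$$

Equation $i$ of (3) is the linear regression of $Y_i$ on the earlier variables, so $\Sigma$ determines $(A,\Delta)$.

The parent graph induces three undirected graphs. In defining them we count each node among its own ancestors.

* In $G^V_{\rm cov}$, two nodes are adjacent if they have a common ancestor.
* In $G^V_{\rm con}$, two nodes are adjacent if one is a parent of the other or they have a common child.
* In $G^{O|L}_{\rm cov}$, two observed nodes are adjacent if an open walk joins them.

A walk follows arrows in either direction and may repeat nodes. It is open if the inner positions at which two arrowheads meet are exactly those occupied by $L$. This is the walk form (Shachter, 1998; Koster, 2002) of the separation criterion of Pearl (1988), by which Stanghellini & Wermuth construct the same three graphs. A missing edge in these graphs gives a zero in $\Sigma$, $\Sigma^{-1}$ and $\Sigma_{OO.L}$, respectively, for every parameter value.

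Let $m$ and $c$ be the sets of neighbours of $L$ in $G^V_{\rm cov}$ and $G^V_{\rm con}$. Then $\lambda$ vanishes outside $m$ and $\delta$ vanishes outside $c$. We write $G^{m|L}_{\rm cov}$ for the subgraph of $G^{O|L}_{\rm cov}$ induced by $m$, and $G^{c|V\setminus c}_{\rm con}$ for the subgraph of $G^V_{\rm con}$ induced by $c$.

A set of nodes is complete if its members are pairwise adjacent; this includes the empty set and singletons. The complementary graph of $G$ joins exactly the pairs that are nonadjacent in $G$.

DEFINITION (Stanghellini & Wermuth, 2005). *A graph is called G-identifiable when each component of its complementary graph has an odd cycle.*

A nonempty G-identifiable graph has two properties:

(a) every node is nonadjacent to some other node;

(b) the node set is not the union of two complete sets.

Indeed, if (a) fails the complementary graph has an isolated node, and if (b) fails it is bipartite. Both properties are preserved when edges are deleted.

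## 4. IDENTIFICATION AFTER MARGINALISING OVER THE HIDDEN NODE

The requirements below that $\lambda_i$ or $\delta_i$ be nonzero express the assumption of Stanghellini & Wermuth that there is no parametric cancellation. We impose them only at the true parameter value, and not on competing solutions.

THEOREM 1. *Let $Y$ follow model* (3), *with $Y_L$ marginalised over and $\sigma_{LL}=1$. Suppose that either*

(i) *$m$ has at least three nodes, $G^{m|L}_{\rm cov}$ is G-identifiable and $\lambda_i\ne0$ for all $i\in m$; or*

(ii) *$c$ has at least three nodes, $G^{c|V\setminus c}_{\rm con}$ is G-identifiable and $\delta_i\ne0$ for all $i\in c$.*

*Then exactly two values of $(A,\Delta)$ in the model have $\sigma_{LL}=1$ and reproduce $\Sigma_{OO}$. They correspond to $Y_L$ and $-Y_L$.*

*Proof.* We treat both cases together, with the following notation.

| Case | $s$ | $x$ | $G$ | $Q=(q_{ij})$ | $v$ |
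|---|---|---|---|---|---|
| (i) | $m$ | $\lambda$ | $G^{m\mid L}_{\rm cov}$ | $\Sigma_{OO}$ | earliest observed node |
| (ii) | $c$ | $\delta$ | $G^{c\mid V\setminus c}_{\rm con}$ | $-(\Sigma_{OO})^{-1}$ | latest observed node |

For every parameter value, $x$ vanishes outside $s$ and, by (1),

$$q_{ij}=x_ix_j\quad\text{for distinct nonadjacent nodes } i,j \text{ of } G.\tag{5}$$

Steps 1–3 show that $\Sigma_{OO}$ determines $x$ up to sign. They use only (a), (b) and the fact that $x_i\neq0$ on $s$.

*Step* 1: *we may assume that $v\in s$.* Suppose that $v\notin s$.

In case (i), $v$ has no parent and is not an ancestor of $L$, so $Y_v=\varepsilon_v$ is uncorrelated with $Y_L$. Replace every other variable by its residual from regression on $Y_v$. This removes $Y_v$ from the other equations and changes neither their errors, nor $Y_L$, nor the remaining entries of $\lambda$.

In case (ii), $v$ has no child and is not a child of $L$. Discard $Y_v$ and its equation. That equation does not contain $Y_L$, so by (4) the remaining entries of $\delta$ are unchanged.

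In either case we obtain model (3) over the parent graph with $v$ deleted, and its observed covariance matrix is a function of $\Sigma_{OO}$. The set $s$ is the same and $G$ can only lose edges, so (a) and (b) still hold. Repeat until $v\in s$.

*Step* 2: *the set $F$ formed by $v$ and its neighbours in $G$ is complete.*

In case (i), the only possible parent of $v$ is $L$, and an open walk between observed nodes cannot begin with $v\leftarrow L$. Open walks from $v$ to two neighbours $i$ and $j$ therefore both begin with an arrow out of $v$. Together they form an open walk $i\cdots\leftarrow v\rightarrow\cdots j$.

In case (ii), if $v$ has no child, then its neighbours are parents of $v$ and so are pairwise adjacent. If $v$ has a child, that child is $L$ and is the latest node. Then $c$ is the set of parents of $L$ and is itself complete.

*Step* 3: *solving for $x$.* By (b), the set $s\setminus F$ is not complete, so it contains nonadjacent nodes $j$ and $l$. Neither is adjacent to $v$. By (a), each $i\in F$ is nonadjacent to some other node $i^*$ of $s$, and $i^*\notin F$ because $F$ is complete. Hence (2) and (5) give, in turn,

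$$x_v=\pm\Big(\frac{q_{vj}q_{vl}}{q_{jl}}\Big)^{1/2},\qquad x_i=\frac{q_{vi}}{x_v}\quad(i\in s\setminus F),\qquad x_i=\frac{q_{ii^*}}{x_{i^*}}\quad(i\in F\setminus\{v\}).\tag{6}$$

No denominator vanishes. Any competing solution satisfies (5) with the same $Q$, and so by (6) yields $x$ or $-x$.

*Step* 4: *recovering the parameters.* Return to the full model. In case (i), $\Sigma_{OO}$, $\lambda$ and $\sigma_{LL}=1$ are the blocks of $\Sigma$. In case (ii), put $t=\sqrt{\sigma^{LL}}>0$. By (1), the concentration matrix of $(Y_O,tY_L)$ is

$$\begin{pmatrix}(\Sigma_{OO})^{-1}+\delta\delta^{\mathrm T}&\delta\\ \delta^{\mathrm T}&1\end{pmatrix}.$$

Inverting it and rescaling the last variable to unit variance gives $\Sigma$.

Since $\Sigma$ determines $(A,\Delta)$, each of $x$ and $-x$ belongs to at most one solution. Both occur, because changing the signs of $Y_L$ and $\varepsilon_L$ preserves the model and $\Sigma_{OO}$, and turns the nonzero vector $x$ into $-x$. □

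## 5. SOME CONSEQUENCES

G-identifiability entered the proof only through (a) and (b), which gives the following extension.

COROLLARY 1. *Theorem* 1 *remains true if, in* (i) *or* (ii), *G-identifiability is replaced by properties* (a) *and* (b), *all other assumptions being kept.*

Three examples show how the proof differs from the odd-cycle argument.

First, let $L$ have no parent and five children, arranged in a circle, and give each consecutive pair an observed common child. Condition (ii) holds, and the complementary graph is a cycle of length five with no triangle. Step 1 discards the five added nodes, taken to be the latest. The graph $G$ then has no edge, and any three children of $L$ can be used in (2). The long cycle was produced by variables that could have been ignored.

Secondly, let $L$ have no parent and children $1,\ldots,6$. For each $i\in\{1,2,3\}$ and $j\in\{4,5,6\}$, add an observed node $w_{ij}$ with no parent and with children $i$ and $j$. Then $m=\{1,\ldots,6\}$ and the complementary graph of $G^{m|L}_{\rm cov}$ consists of two triangles, so condition (i) holds. The equations (5) for this graph are solved both by the true loadings and by

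$$(\lambda_1,\lambda_2,\lambda_3,-\lambda_4,-\lambda_5,-\lambda_6).$$

They are the equations that the odd-cycle argument uses, and they do not determine $\lambda\lambda^{\mathrm T}$. Step 1 regresses out the nodes $w_{ij}$, taken to be the earliest. The covariance between the residuals of $Y_1$ and $Y_4$ is then $\lambda_1\lambda_4$, which fixes the relative sign.

Finally, remove node 6 and its three observed parents from the second example. The complementary graph becomes a triangle and a separate edge. Condition (i) of Theorem 1 fails, but its version in Corollary 1 holds.

## 6. DISCUSSION

The original proof applies the single-factor theorem in a covariance version and a concentration version, and uses a separate lemma on partial variances to finish case (ii). Here formula (6) takes the place of the theorem, and a rescaling takes the place of the lemma. The cost is the use of the ordering in Steps 1 and 2.

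If only finitely many solutions are wanted, the cycle argument of Stanghellini (1997) and Vicard (2000) can itself be condensed. For a second solution $x'$ of (5), the quantity $\log|x_i'/x_i|$ is negated across each missing edge, and so vanishes on every complementary component with an odd cycle. Step 4 then finishes the proof. We claim no saving in length over this condensed argument for the weak form. As the second example shows, however, it cannot reach the strong form without a further appeal to the parent graph. Steps 1 and 2 make that appeal, and once it is made the cycles are no longer needed.

Several ingredients have precedents. Conditioning on observed variables before solving single-factor equations appears in Theorem 2 of Stanghellini & Wermuth (2005) and in Cai & Kuroki (2008). Drton & Weihs (2016) pass to ancestral subgraphs before applying an identification criterion, and Leung et al. (2016, § 5) relate the identifiability of a model to that of the model with a source or sink removed. A node whose neighbours form a complete set is called simplicial, and it is a familiar fact about moral graphs that a childless node is simplicial; see Lauritzen (1996) for these notions. What appears to be new is that such a node can be obtained under both conditions of Theorem 1, and that it reduces them to (6). We have not treated the other criteria of Stanghellini & Wermuth, namely their Theorem 2 and their results on conditioning on the hidden variable.
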